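# THE WORST–CASE ASYMPTOTIC RATE OF EXTENDED DAI–LIAO AND LIMITED MEMORY BFGS METHODS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate gradient method can be given more secant information through function values, through a regularizing shift, or by storing $m$ secant pairs as in the limited memory BFGS method. The effect of all three devices on the worst–case asymptotic convergence factor is studied, for exact line searches and a minimizer in $\mathbb R^n$ with a positive definite Hessian of condition number at most $\kappa$. For odd $m$ and $n\ge m+3$, the factor is found exactly, and it depends neither on the function value term nor on the shift. For every $m$ and $n\ge m+2$, it is at least the root of $\frac{2}{\pi}(1+\rho^{-2})\arctan\rho=\frac{\kappa+1}{\kappa-1}$, and it tends to this root as $m\to\infty$. Thus, for large $\kappa$, no amount of memory below $n-1$ improves the worst–case number of iterations per digit of steepest descent by more than about $\pi/(\pi-2)\approx2.75$ times. The lower bounds are attained from the standard start on strongly convex functions.

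## 1. Introduction

We are concerned with the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is continuously differentiable and $n$ is too large for an $n\times n$ matrix to be stored. Writing $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, a conjugate gradient (CG) method takes the steps
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=0,1,\dots, \tag{1.1}$$
along the directions
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$

Hestenes and Stiefel ([10]) determined $\beta_k$ by the condition $d_{k+1}^Ty_k=0$, where $y_k=g_{k+1}-g_k$. Dai and Liao ([6]) used the secant equation to generalize this condition to $d_{k+1}^Ty_k=-tg_{k+1}^Ts_k$. The methods of Hager and Zhang ([9]) and Dai and Kou ([5]), without truncation, correspond to particular values of $t$.

Many later methods replace $y_k$ by a more informative vector. Yabe and Takano ([20]) brought in function values, by a correction of the kind introduced in [22] and [19]. Zhou and Zhang ([23]) added the shift of Li and Fukushima ([14]), which gives convergence without convexity. Ford et al. ([8]) drew on more than one previous step. Arazm, Babaie–Kafaki and Ghanbari ([2]) united the first two ideas in the vector
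$$z_k=y_k+\xi\frac{\max\{\theta_k,0\}}{\|s_k\|^2}s_k+C\|g_k\|^rs_k,\qquad \theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}), \tag{1.3}$$
where we take $\xi,C\ge0$ and $r>0$. Their extended Dai–Liao (EDL) method has the parameter
$$\beta_k=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-t\frac{g_{k+1}^Ts_k}{d_k^Tz_k}. \tag{1.4}$$
The most widely used way of adding secant information is to keep the last $m$ pairs, as in the limited memory BFGS (L–BFGS) method ([15, 16]).

It is natural to ask how much speed all this information can guarantee. Let $\kappa>1$ bound the condition number of the Hessian at the minimizer, and put
$$\zeta=\frac{\kappa-1}{\kappa+1}.$$
The worst–case convergence factor of steepest descent with exact line search is $\zeta$ (see [1]). Crowder and Wolfe ([4]) and Powell ([18]) showed that, on a quadratic, the CG method with a wrong first direction may converge only linearly. Liu and Nocedal ([15]) proved linear convergence of L–BFGS for uniformly convex functions, with a bound that does not improve with $m$. Das Gupta et al. ([7]) obtained nonasymptotic bounds for two CG methods, together with examples on which a few steps do no better than steepest descent. Knyazev and Lashuk ([12]) showed that memory does not help if an adversary changes the preconditioner at every step. Sharp asymptotic factors have recently been found for the Barzilai–Borwein method ([21]) and for Nesterov's method ([17]). We know of no such result for the methods considered here.

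Here, we study L–BFGS with exact line search and the pairs $(s_k,z_k)$, which is the EDL method when $m=1$. For $0<\rho\le1$, let
$$\Psi_m(\rho)=\frac2\pi\Big(\rho+\frac1\rho\Big)\int_0^1\frac{(1+t^{m+1})\,dt}{1+\rho^2t^2+t^{m+1}(\rho^2+t^2)},\qquad \Psi_\infty(\rho)=\frac2\pi\Big(1+\frac1{\rho^2}\Big)\arctan\rho, \tag{1.5}$$
and define $\rho_m$, for $1\le m\le\infty$, by $\Psi_m(\rho_m)=1/\zeta$. Our main result, Theorem 4.3, concerns runs converging to a nondegenerate minimizer near which $f$ is $C^2$. For all $\xi$, $C$ and $r$, the worst–case factor equals $\rho_m$ if $m$ is odd and $n\ge m+3$. For every $m$ and $n\ge m+2$ it lies between
$$\rho_\infty=1-\frac{2\pi}{\pi-2}\cdot\frac1\kappa+O(\kappa^{-2})\qquad\text{and}\qquad\rho_1=1-\frac4\kappa+O(\kappa^{-2}). \tag{1.6}$$
For even $m$ we obtain two–sided bounds, which meet as $m\to\infty$, but not the exact value.

Several ingredients are borrowed. Trajectories that contract while rotating go back to [4] and also appear in [17]. The quadrature rules below are Szegő rules ([11]), the polynomial majorant is built in the classical manner of [3], and the Fourier argument is related to the method of integral quadratic constraints ([13]).

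Section 2 describes the method and its asymptotic orthogonality relations. Section 3 proves the upper bound. Section 4 constructs the matching examples and states the main theorem, and Section 5 concludes.

## 2. A limited memory extended Dai–Liao method

Fix $m\ge1$. Let $d_0=-g_0$ and, for $k\ge1$, let $d_k=-\gamma_kB_k^{-1}g_k$, where $B_k$ is obtained from $B=I$ by the updates
$$B\ \leftarrow\ B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\gamma_k\frac{z_jz_j^T}{s_j^Tz_j},\qquad j=\max\{0,k-m\},\dots,k-1. \tag{2.1}$$
The scaling $\gamma_k$ is either a fixed positive constant or the usual quotient $s_{k-1}^Tz_{k-1}/\|z_{k-1}\|^2$. Throughout, the line search is exact in the sense that
$$\alpha_k>0,\qquad g_{k+1}^Ts_k=0. \tag{2.2}$$
By induction, $s_k^Tz_k\ge-g_k^Ts_k>0$ and $B_k$ is positive definite, until a stationary point is reached.

We call this method EDL($m$). For $\xi=C=0$ it is the standard L–BFGS method. For $m=1$, (2.2) gives
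$$d_{k+1}=\gamma_{k+1}\Big(-g_{k+1}+\frac{g_{k+1}^Tz_k}{s_k^Tz_k}s_k\Big).$$
Hence EDL(1) produces the iterates of (1.1)–(1.4), whatever the Dai–Liao parameter.

**Lemma 2.1.** *Let $p\in\mathbb R^n$. The last term of (2.1) may be omitted, without changing $B_kp$, for any set of indices $j$ such that $z_j$ is orthogonal to $s_{j+1},\dots,s_{k-1}$ and to $p$. If every stored index has this property, then $B_kp=P_kp$, where $P_k$ is the orthogonal projector onto the orthogonal complement of the stored steps.*

**Proof.** Put $\mathcal D_s(B)=B-Bss^TB/s^TBs$. If $z^Ts=0$, then $\mathcal D_s(B+czz^T)=\mathcal D_s(B)+czz^T$. So the terms in question pass unchanged through all later updates, and they annihilate $p$.

If $P$ is an orthogonal projector and $Ps\neq0$, then $\mathcal D_s(P)$ is the orthogonal projector with kernel $\ker P+\mathbb Rs$. This gives the second statement. $\square$

We make the following assumptions.

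**Assumption A1:** $f$ is twice continuously differentiable near a stationary point $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$.

**Assumption A2:** The method generates an infinite sequence converging to $x^*$.

We write $e_k=x_k-x^*$, $\langle u,v\rangle=u^TAv$ and $\|u\|_A^2=\langle u,u\rangle$.

**Theorem 2.2.** *Under Assumptions A1 and A2, as $k\to\infty$,*
$$\langle e_{k-j},e_k\rangle=\|e_k\|_A^2+o(\|e_{k-m-1}\|_A^2),\qquad 0\le j\le m+1, \tag{2.3}$$
$$\langle Ae_{k-1},e_k\rangle=o(\|e_{k-m-1}\|_A^2). \tag{2.4}$$
*If $n\le m+1$, then $\|e_k\|=o(\|e_{k-m-1}\|)$.*

**Proof.** We have $\theta_k=\int_0^1(2t-1)s_k^T\nabla^2f(x_k+ts_k)s_k\,dt=o(\|s_k\|^2)$. Therefore
$$z_k=As_k+o(\|s_k\|). \tag{2.5}$$
Since $f$ is convex near $x^*$, (2.2) gives $f_{k+1}\le f_k$ for large $k$. Hence $\|e_{k+1}\|_A\le(1+o(1))\|e_k\|_A$.

Put $b=k-m-1$. Every sequence of indices $k\to\infty$ has a subsequence along which
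$$\frac{e_{b+i}}{\|e_b\|_A}\to\bar e_i\quad(0\le i\le m+1),\qquad \frac{s_{b+i}}{\|s_{b+i}\|}\to u_i\quad(-m\le i\le m).$$
It suffices to prove the statements along such a subsequence. They are clear if $\bar e_{m+1}=0$. So suppose that $\bar e_{m+1}\ne0$, in which case no $\bar e_i$ vanishes.

The update (2.1) is unchanged when a pair is rescaled. By (2.5), for $0\le i\le m$, the numbers $\gamma_{b+i}$ converge to some $\bar\gamma_i>0$. The matrices $B_{b+i}$ converge to the positive definite matrix $\bar B_i$ built from the pairs $(u_j,Au_j)$, $i-m\le j<i$. Moreover,
$$u_i\parallel\bar B_i^{-1}A\bar e_i,\qquad \bar e_{i+1}-\bar e_i\in\mathbb Ru_i,\qquad\langle\bar e_{i+1},u_i\rangle=0. \tag{2.6}$$

We claim that $u_0,\dots,u_{i-1},\bar e_i$ are mutually $A$–orthogonal for $0\le i\le m+1$. Suppose that this holds for some $i\le m$, and let $0\le j<i$. In forming $\bar B_i$, the $j$th update establishes $Bu_j=\bar\gamma_iAu_j$, and the later updates preserve this equation by conjugacy. So, by (2.6), $\langle u_i,u_j\rangle$ is a multiple of
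$$\bar e_i^TA\bar B_i^{-1}Au_j=\bar\gamma_i^{-1}\langle\bar e_i,u_j\rangle=0.$$
The other two relations in (2.6) now show that $\bar e_{i+1}$ is $A$–orthogonal to $u_0,\dots,u_i$. This proves the claim.

Since $\bar e_{m+1-j}-\bar e_{m+1}\in\operatorname{span}\{u_0,\dots,u_m\}$, we obtain (2.3). By Lemma 2.1, $\bar B_mu_m$ lies in the same span. Hence so does $A\bar e_m$, and (2.4) follows. Finally, we have found $m+2$ nonzero $A$–orthogonal vectors, so the case $\bar e_{m+1}\ne0$ cannot occur when $n\le m+1$. $\square$

**Remark 2.3.** The last statement is the asymptotic form of the classical quadratic termination property (cf. [16]). The case of interest is $n\ge m+2$.

## 3. Rate of convergence

Both factors of $\Psi_m$ in (1.5) decrease strictly on $(0,1]$, with $\Psi_m(0+)=\infty$ and $\Psi_m(1)=1$. The same holds for $\Psi_\infty$, which is obtained by replacing $t^{m+1}$ by zero. So $\rho_m\in(0,1)$ is well defined. Since $1+\rho^2t^2>\rho^2+t^2$ for $\rho,t<1$, the integrand decreases with $m$. Therefore $\rho_m$ decreases to $\rho_\infty$.

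In this section and the next, a *measure* is a probability measure on the unit circle which is invariant under complex conjugation. Its Herglotz function is
$$F(u)=1+2\sum_{j\ge1}u^j\int\omega^j\,dw(\omega),\qquad|u|<1.$$
From the identities
$$|\cos\phi|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\cos2j\phi,\qquad\frac1{4j^2-1}=\frac12\int_0^1(1-t^2)t^{2j-2}\,dt,$$
we get
$$\int|\operatorname{Re}\omega|\,dw=\frac2\pi+\frac1\pi\int_0^1\frac{1-t^2}{t^2}\big(1-\operatorname{Re}F(it)\big)\,dt. \tag{3.1}$$

The next lemma is a special case of Szegő quadrature ([11]).

**Lemma 3.1.** *Let $\ell\ge1$ be an integer, $0<a<1$, $\tau=\pm1$, and*
$$b(u)=\frac{a+\tau u^\ell}{1+a\tau u^\ell}.$$
*Then $F(u)=(1+ub(u))/(1-ub(u))$ is the Herglotz function of a measure $\nu$ consisting of exactly $\ell+1$ atoms, located at the solutions of $ub(u)=1$. Moreover, $\int\omega^jd\nu=a^j$ for $0\le j\le\ell$.*

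**Proof.** The function $ub(u)$ is a Blaschke product of degree $\ell+1$ with real coefficients. So it equals $1$ at exactly $\ell+1$ distinct points of the circle. Thus $F(0)=1$, $\operatorname{Re}F>0$ in the disc, and $\operatorname{Re}F=0$ on the circle except at these simple poles. The Herglotz representation gives $\nu$. The moments are read off from $F(u)=(1+au)/(1-au)+O(u^{\ell+1})$. $\square$

**Lemma 3.2.** *Let $m$ be odd and $0<\rho<1$. There is a measure $w$ consisting of $m+3$ atoms, whose support is symmetric about the origin and avoids $\pm i$, such that*
$$\int\omega^jdw=\rho^j,\qquad0\le j\le m+1, \tag{3.2}$$
*and $\int|\operatorname{Re}\omega|\,dw=\rho\Psi_m(\rho)$. Also, there are real numbers $a_0,\dots,a_{m+1}$ such that*
$$\sum_{j=0}^{m+1}a_j\cos j\phi\ge|\cos\phi|\ \text{ for all }\phi,\qquad\sum_{j=0}^{m+1}a_j\rho^j=\rho\Psi_m(\rho). \tag{3.3}$$

**Proof.** Apply Lemma 3.1 with $\ell=(m+1)/2$, $a=\rho^2$ and $\tau=(-1)^\ell$. Since $b(-1)=1$, the point $-1$ is not an atom of $\nu$. Split the mass of each atom equally between its two square roots, call the result $w_0$, and set
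$$dw=\Big(1+\frac{2\rho}{1+\rho^2}\operatorname{Re}\omega\Big)dw_0.$$
The odd moments of $w_0$ vanish. So $\int\omega^{2j}dw=\int\omega^jd\nu$ for all $j$, while for odd $j\le m$,
$$\int\omega^jdw=\frac{\rho}{1+\rho^2}(\rho^{j+1}+\rho^{j-1})=\rho^j.$$
This proves (3.2). It also shows that the Herglotz function of $w$ satisfies
$$\operatorname{Re}F(it)=\frac{1-t^2b}{1+t^2b},\qquad b=b(-t^2)=\frac{\rho^2+t^{m+1}}{1+\rho^2t^{m+1}}.$$
By (3.1),
$$\int|\operatorname{Re}\omega|\,dw=\frac2\pi\int_0^1\frac{1+b}{1+t^2b}\,dt=\rho\Psi_m(\rho).$$

Next, let $Y_0,\dots,Y_\ell\in(0,1]$ be the values of $(1+\operatorname{Re}u)/2$ at the atoms $u$ of $\nu$. Each value other than $1$ occurs twice. The value $1$ occurs once if $\ell$ is even, and not at all if $\ell$ is odd. Let $H$ be the Hermite interpolant of $\sqrt Y$ at these nodes, of degree at most $\ell$.

The $(\ell+1)$st derivative of $\sqrt Y$ has the sign $(-1)^\ell$, and $(-1)^\ell\prod_i(Y-Y_i)\le0$ on $[0,1]$. The interpolation error formula therefore gives $H(Y)\ge\sqrt Y$ on $[0,1]$. Write $H(\cos^2\phi)=\sum_ja_j\cos j\phi$. This function majorizes $|\cos\phi|$ and equals it on the support of $w$. Integrating against $w$ gives (3.3). $\square$

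We can now bound the convergence factor.

**Theorem 3.3.** *Suppose that Assumptions A1 and A2 hold, and let $m'$ be the largest odd integer not exceeding $m$. Then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho_{m'}.$$

**Proof.** Fix $\rho\in(\rho_{m'},1)$, and take $a_0,\dots,a_{m'+1}$ from Lemma 3.2 with $m'$ in place of $m$. If $\mu$ is the smallest eigenvalue of $A$, then
$$M=\frac1\zeta\Big(I-\frac{2A}{(\kappa+1)\mu}\Big)$$
is a self–adjoint contraction for $\langle\cdot,\cdot\rangle$. Put $v_k=\rho^{-k}e_k$ and $V(\phi)=\sum_{k=0}^Kv_ke^{ik\phi}$. With the Hermitian extension of the inner product, (3.3) gives
$$\cos\phi\,\langle MV(\phi),V(\phi)\rangle\le\sum_ja_j\cos j\phi\,\|V(\phi)\|_A^2.$$
Averaging over $\phi$, we get
$$\sum_{k=1}^K\langle Mv_{k-1},v_k\rangle\le\sum_{j=0}^{m'+1}a_j\sum_{k=j}^K\langle v_{k-j},v_k\rangle. \tag{3.4}$$
By Theorem 2.2,
$$\langle v_{k-j},v_k\rangle=\rho^j\|v_k\|_A^2+o(\|v_{k-m-1}\|_A^2),\qquad\langle Mv_{k-1},v_k\rangle=\frac\rho\zeta\|v_k\|_A^2+o(\|v_{k-m-1}\|_A^2).$$
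Let $S_K=\sum_{k\le K}\|v_k\|_A^2$. By (3.3) and (3.4), for every $\varepsilon>0$ there is a constant $D_\varepsilon$, independent of $K$, such that
$$\rho\big(1/\zeta-\Psi_{m'}(\rho)\big)S_K\le\varepsilon S_K+D_\varepsilon.$$
The coefficient on the left is positive. So $S_K$ is bounded, and $\|e_k\|=O(\rho^k)$. Letting $\rho$ decrease to $\rho_{m'}$ finishes the proof. $\square$

## 4. Worst–case examples

We first find slow trajectories on a quadratic function, without regard to how the method is started.

**Lemma 4.1.** *Suppose that either*

(a) *$m$ is odd, $n=m+3$ and $\rho=\rho_m$; or*

(b) *$m\ge1$, $n=m+2$ and $\rho=\rho_\infty$.*

*Then there are a positive definite matrix $A$ with at most two distinct eigenvalues and condition number at most $\kappa$, an orthogonal matrix $U$ commuting with $A$, and a vector $x_0^\circ$ with $\|x_0^\circ\|_A=1$, with the following property. For $k\in\mathbb Z$, put*
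$$x_k^\circ=\rho^kU^kx_0^\circ,\qquad s_k^\circ=x_{k+1}^\circ-x_k^\circ,\qquad g_k^\circ=Ax_k^\circ.$$
*Then $s_{k-m}^\circ,\dots,s_k^\circ,x_{k+1}^\circ$ are mutually $A$–orthogonal, and $g_k^\circ\in\operatorname{span}\{s_{k-m}^\circ,\dots,s_k^\circ\}$.*

**Proof.** We need a measure $w$ consisting of $n$ atoms, none at $\pm i$, which satisfies (3.2) and
$$\int|\operatorname{Re}\omega|\,dw\ge\rho/\zeta. \tag{4.1}$$
In case (a), Lemma 3.2 provides it.

In case (b), apply Lemma 3.1 with $\ell=m+1$, $a=\rho$, and the sign $\tau$ for which $\tau i^{m+2}\in\{-1,i\}$. The atoms are the zeros of $1-\rho u-\tau u^{m+1}(u-\rho)$. At $u=i$ this polynomial equals $2$ or $(1+\rho)(1-i)$, so $\pm i$ are not atoms. With $F_0(u)=(1+\rho u)/(1-\rho u)$, a direct computation gives
$$\frac{2(1-\rho^2)}{F(u)-F_0(u)}=\frac{(1-\rho u)^2}{\tau u^{m+2}}-(1-\rho u)\Big(1-\frac\rho u\Big).$$
Let $u=it$ with $0<t<1$. The first term on the right has real part $-(1-\rho^2t^2)/t^{m+2}$ or $-2\rho/t^{m+1}$. The subtracted term has real part $1+\rho^2$. Hence $\operatorname{Re}F(it)<\operatorname{Re}F_0(it)$. The right side of (3.1), evaluated for $F_0$, is $\rho\Psi_\infty(\rho)=\rho/\zeta$. This proves (4.1).

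In both cases put
$$\zeta'=\frac{\rho}{\int|\operatorname{Re}\omega|\,dw}\le\zeta,\qquad\Lambda(\omega)=1-\zeta'\operatorname{sgn}\operatorname{Re}\omega.$$
Consider the real $n$–dimensional space of functions $x$ on the support of $w$ with $x(\bar\omega)=\overline{x(\omega)}$. Identify it with Euclidean $\mathbb R^n$ by means of the inner product $x^Tx'=\int x\overline{x'}\Lambda^{-1}dw$. Let $A$ and $U$ be multiplication by $\Lambda$ and by $\omega$, and let $x_0^\circ=1$.

Then $\langle x,x'\rangle=\int x\overline{x'}\,dw$. By (3.2),
$$\langle x_j^\circ,x_k^\circ\rangle=\rho^{2\max\{j,k\}},\qquad|j-k|\le m+1,$$
which gives the asserted orthogonality.

Next, $g_0^\circ=\Lambda$ lies in the span of $\omega^{-m},\dots,1,\omega$. In case (b), these $n$ functions form a basis. In case (a), the odd functions form a subspace of dimension $(m+3)/2$. This subspace contains $\operatorname{sgn}\operatorname{Re}\omega$ and has the basis $\omega^{-m},\omega^{-m+2},\dots,\omega$.

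Thus $g_0^\circ\in\operatorname{span}\{s_{-m}^\circ,\dots,s_0^\circ,x_1^\circ\}$. Its coefficient on $x_1^\circ$ is zero, because
$$\langle g_0^\circ,x_1^\circ\rangle=\rho\Big(\rho-\zeta'\int|\operatorname{Re}\omega|\,dw\Big)=0.$$
Applying $\rho^kU^k$ gives the statement for every $k$. $\square$

Started with an empty memory, L–BFGS minimizes this quadratic in at most two steps. We must therefore show that a nonquadratic initial phase can lead the method onto the slow trajectory, and that the trajectory survives the shift.

**Theorem 4.2.** *Let $m,n,\rho,A$ be as in Lemma 4.1, and let $\xi,C\ge0$ and $r>0$. There are a strongly convex $C^2$ function $f$ on $\mathbb R^n$, with Lipschitz gradient, minimizer $0$ and $\nabla^2f(0)=A$, and a starting point, such that the iterates of EDL($m$) satisfy $\|x_k\|^{1/k}\to\rho$. If $C=0$, then $f$ is $C^\infty$ and equals $q(x)=\frac12x^TAx$ on an ellipsoid containing all but the first $2m$ iterates.*

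**Proof.** It is convenient to number the iterates from $-2m$. We shall arrange that $\theta_k=0$ for every $k$, so that
$$z_k=g_{k+1}-g_k+C\|g_k\|^rs_k. \tag{4.2}$$
A run on $\varepsilon^2f(x/\varepsilon)$ with the constant $C$ is a rescaled run on $f$ with the constant $C\varepsilon^r$. So, if $C>0$, we may give $C$ any positive value. We take $C=0$ or $C=\eta^{2m+1}$, where $\eta>0$ will be small.

Given vectors $p_j$, $j\ge-2m$, any $m+1$ consecutive ones of which are independent, let $h_k(p)$ be the unique vector in the span of the $p_j$ with $\max\{k-m,-2m\}\le j\le k$ such that
$$h_k^Tp_k=1,\qquad h_k^Tp_j=0\ \text{ for the other indices }j\text{ in this range}.$$
Equivalently, $h_k=P_kp_k/p_k^TP_kp_k$, where $P_k$ projects onto the orthogonal complement of these other vectors. By Lemma 4.1, $g_k^\circ=-c_k^\circ h_k(s^\circ)$ for $k\ge-m$, where $c_k^\circ=\rho^{2k}(1-\rho^2)$.

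*Step 1: the iterates with $k\ge0$.* Fix $\lambda\in(0,1)$ so small that the vectors $g_m^\circ+\lambda(g_k^\circ-g_m^\circ)$, $0\le k\le m$, have pairwise positive inner products. For small $v_k=(v_k',v_k'')\in\mathbb R^n\times\mathbb R$, $k\ge-2m$, put
$$s_k=s_k^\circ+\rho^kU^kv_k',\qquad c_k=c_k^\circ+\rho^{2k}v_k'',\qquad g_k=-c_kh_k(s).$$
Let $\tilde g_k=g_m+\lambda(g_k-g_m)$ for $0\le k<m$, and $\tilde g_k=g_k$ otherwise. We wish to solve
$$\rho^{-2k}s_k^T\big(g_{j+1}-g_j+C\|\tilde g_j\|^rs_j\big)=0,\qquad k\ge0,\quad k-m\le j<k. \tag{4.3}$$
If $C=0$, we take the solution $v=0$.

In general, since $U$ is orthogonal, the $m$ equations with index $k$ have the form
$$\Phi(v_k,\dots,v_{k-2m})+C\rho^{rk}\Theta_k(v)=0.$$
Here $\Phi$ is smooth, independent of $k$, and $\Phi(0)=0$. Each $\Theta_k$ depends on a bounded number of the $v_j$ and is bounded in $C^2$ near $0$, uniformly in $k$.

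Write the linear part of $\Phi$ as $\sum_{j=0}^{2m}M_jv_{k-j}$. The matrix $M_0$ has full row rank. Indeed, the equations with $j\le k-2$ depend on $v_k$ only through the inner products of $s_k$ with the independent vectors $As_j^\circ$. The equation with $j=k-1$ has derivative $-1$ with respect to $v_k''$.

Let $N$ be a right inverse of $M_0$. The polynomial $\det\sum_jM_jNu^j$ equals $1$ at $u=0$. So we can choose $\vartheta\in(\rho^r,1)$ such that it has no zero on $|u|=1/\vartheta$. On that circle, the inverse of $\sum_jM_jNu^j$ has Laurent coefficients $K_j$ with $\sum_{j\in\mathbb Z}\|K_j\|\vartheta^{-j}<\infty$.

Equip sequences with the norm $\sup_k\vartheta^{-k}\|v_k\|$. The left side of (4.3) is then a $C^1$ function of $(v,C)$ near the origin. Its derivative in $v$ at the origin has a bounded right inverse: extend a sequence by zero to $k<0$, convolve with $(NK_j)$, and restrict to $k\ge-2m$. By the implicit function theorem, (4.3) has a solution for all small $C$, whose norm tends to zero with $C$.

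Now discard the negative indices, and for $0\le k<m$ replace $(s_k,g_k)$ by $(\lambda s_k,\tilde g_k)$. With $z_k$ given by (4.2) and with $c_k$ redefined as $-g_k^Ts_k>0$, the new data satisfy
$$g_k^Ts_j=s_k^Tz_j=0,\qquad\max\{0,k-m\}\le j<k, \tag{4.4}$$
$$g_k\in\operatorname{span}\{s_{k-m},\dots,s_k\},\qquad k\ge m, \tag{4.5}$$
$$g_k^Tg_{k+1}>0,\qquad0\le k<m. \tag{4.6}$$
Put $x_k=-\sum_{j\ge k}s_j$ and $f_k=\frac12\sum_{j\ge k}c_j$, so that $\theta_k=0$.

When $C=0$, we have $g_k=Ax_k$ and $f_k=q(x_k)\le\frac12$ for $k\ge0$, and $x_k=x_k^\circ$ for $k\ge m$. As $C\to0$, the vectors $x_k$ and $g_k$ differ from these values by $o(1)\vartheta^k\rho^k$, and $f_k$ differs by $o(1)\vartheta^k\rho^{2k}$, uniformly in $k$. In particular, $\|x_k\|^{1/k}\to\rho$.

Let $\chi$ be a smooth function equal to $1$ near the origin, with sufficiently small support, and put
$$E(x)=\sum_{k\ge0}\chi\big(\rho^{-k}(x-x_k)\big)\big[f_k-q(x_k)+(g_k-Ax_k)^T(x-x_k)\big].$$
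For small $C$, the terms have disjoint supports in $\{0<\|x\|_A<2\}$. The derivatives of order $l\le2$ of the $k$th term are $o(1)\vartheta^k\rho^{(2-l)k}$. So $E$ is $C^2$, vanishes at the origin with its first two derivatives, and satisfies $\nabla^2E\succeq-A/2$. The function $q+E$ has value $f_k$ and gradient $g_k$ at each $x_k$. If $C=0$, then $E=0$.

For later use, fix a smooth convex function $\tilde q$ which equals $q$ for $\|x\|_A\le2$ and is an affine function of $\|x\|_A$ for $\|x\|_A\ge3$. Let $G$ bound the norm of its gradient.

*Step 2: a limiting form of the first $2m$ steps.* In this step we use the data of Step 1 with $C=0$, and write $p_k=s_k$ for $k\ge0$. By (4.4), the matrix $(g_k^Tp_j)_{0\le j,k<m}$ is triangular with nonzero diagonal. So, for $0\le k<m$, there is a vector
$$p_{k-m}\in g_k+\operatorname{span}\{p_0,\dots,p_k\}$$
orthogonal to $g_0,\dots,g_k$.

The vector $g_{k+1}$ is orthogonal to $p_{k-m+1},\dots,p_k$, but not to $p_{k-m}$, by (4.6). Downward induction on $k$ shows that $p_{k-m},\dots,p_k$ are independent. Thus
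$$g_k=-c_kh_k(p),\qquad0\le k<m,$$
and in this range the coefficient of $p_{k-m}$ in $h_k$ is nonzero.

We choose $p_{-2m},\dots,p_{-m-1}$ in $W=\operatorname{span}\{p_{-m},\dots,p_0\}$, close to the periodic configuration $p_k=p_{k+m+1}$. In that configuration, any $m+1$ consecutive vectors among $p_{-2m},\dots,p_0$ form a basis of $W$. Consider the numbers
$$\sigma_k=h_k^Tp_{k+1},\qquad-2m\le k<0.$$
They are rational functions of the chosen vectors, and none vanishes identically:

- For $k<-m$, the choice $p_k=p_{k+1}$ gives $\sigma_k=1$.
- For $k\ge-m$, we have $\sigma_k\neq0$ when $p_{k-m},\dots,p_{k-1},p_{k+1}$ is a basis of $W$. This holds generically, since the prescribed vectors in this list are independent.

So we can make all $\sigma_k$ nonzero, arbitrarily close to the periodic configuration. Changing the signs of $p_{-1},p_{-2},\dots$ in turn, we make them positive. For $k<0$ define
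$$c_k=c_{k+1}/\sigma_k,\qquad g_k=-c_kh_k.$$
Then $p_{k+1}^T(g_{k+1}-g_k)=0$.

As the periodic configuration is approached, all $h_k$ and $\sigma_k$ stay bounded. Also $\sigma_k\to0$ for $-m\le k<0$, since in the limit $p_{k+1}=\pm p_{k-m}$. Hence $c_k\to\infty$ for every $k<0$, and $c_j/c_k\to0$ for $k+m<j<0$. For $k<j\le k+m$ we have $g_j^Tp_k=0$. We may therefore fix the configuration so that
$$G\|p_k\|<\tfrac12c_k\quad(k<0),\qquad|g_j^Tp_k|<\tfrac12c_k\quad(k<j<0). \tag{4.7}$$

*Step 3: the exact first steps.* We now take $s_k=\eta^kp_k$ for $k<0$. For $k\ge0$ we use the data $p_k=s_k$, $g_k$, $c_k$ of Step 1 belonging to the actual value of $C$. The unknowns are $p_{-m},\dots,p_{-1}$, together with $g_k$ and $c_k$ for $k<0$.

For $-2m\le k<m$, let $\hat B_k$ be the matrix produced by (2.1), with the numbering starting at $-2m$, when the last term is omitted for $j=k-1$ and for all $j\ge0$. This matrix annihilates $p_j$ for each such $j$.

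Each remaining rank–one term has the coefficient $\gamma_k\eta^{-j}/p_j^Tz_j$, where $j<\min\{k-1,0\}$. For either choice of $\gamma_k$, this is a positive integer power of $\eta$ times a smooth function of the data. The shift in (4.2) also carries a positive integer power of $\eta$. Hence $\hat B_k$ extends smoothly to $\eta=0$, where it equals $P_k$. Consider the system
$$g_k+c_k\frac{\hat B_kp_k}{p_k^T\hat B_kp_k}=0\quad(-2m\le k<m),\qquad p_{k+1}^Tz_k=0\quad(-2m\le k<0). \tag{4.8}$$
Step 2 gives a solution for $\eta=0$.

For $0\le k<m$, the left side of the first equation is automatically orthogonal to $p_0,\dots,p_k$. Let $Z_k$ be the orthogonal complement of these vectors at $\eta=0$. For small $\eta$, it suffices to solve the projection of this equation onto $Z_k$. We show that the derivative of the resulting system with respect to the unknowns is surjective at $\eta=0$.

For fixed $p$, the equations with $k<0$ are linear in $(g_k,c_k)_{k<0}$. They are nonsingular because $\sigma_k\neq0$. The equations with $k\ge0$ do not involve these unknowns. So it remains to show that variations $\delta p_{-m},\dots,\delta p_{-1}$ produce arbitrary variations $\delta h_k\in Z_k$, $0\le k<m$.

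Write $h_k=\sum_jb_{kj}p_j$, and let $\Pi_k$ project onto $\{p_{k-m},\dots,p_k\}^\perp$. A vector $\delta h_k\in Z_k$ is determined by the quantities
$$\delta h_k^Tp_j=-h_k^T\delta p_j\quad(k-m\le j<0),\qquad\Pi_k\delta h_k=\sum_{j=k-m}^{-1}b_{kj}\Pi_k\delta p_j.$$
We give them arbitrary values by choosing $\delta p_j$ in the order $j=-1,\dots,-m$, as follows.

- First choose $\Pi_{j+m}\delta p_j$ to obtain the required $\Pi_{j+m}\delta h_{j+m}$. This is possible since $b_{j+m,j}\ne0$.
- Then add a combination of $p_0,\dots,p_{j+m}$ to obtain the required values of $h_k^T\delta p_j$, $0\le k\le j+m$. This is a unit triangular system, and the addition does not affect $\Pi_{j+m}\delta p_j$.

Surjectivity follows. By the implicit function theorem, (4.8) has a solution for small $\eta>0$, which tends to that of Step 2 as $\eta\to0$.

By (4.4), (4.8) and Lemma 2.1, $B_kp_k=\hat B_kp_k$ is a negative multiple of $g_k$ for $k<m$. By (4.4), (4.5) and Lemma 2.1, the same is true of $B_kp_k$ for $k\ge m$. So every $s_k$ is a positive multiple of the EDL($m$) direction, the first being a steepest descent step. Also, $g_{k+1}^Ts_k=0$ for all $k$.

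*Step 4: the function.* For $k<0$, put
$$x_k=x_{k+1}-\eta^kp_k,\qquad f_k=f_{k+1}+\tfrac12\eta^kc_k,\qquad L_k(x)=f_k+g_k^T(x-x_k).$$
Then $\theta_k=0$. As $\eta\to0$, we have $\eta^{-k}x_k\to-p_k$ and $\eta^{-k}f_k\to c_k/2$, with $p_k$, $g_k$, $c_k$ in the limits taken from Step 2. Consequently,
$$\eta^{-k}L_j(x_k)\to-g_j^Tp_k\quad(k<j<0),\qquad\eta^{-j}L_j(x_k)\to-\tfrac12c_j\quad(j<k<0).$$
Likewise, $\eta^{-j}L_j\to-c_j/2$ uniformly on $\{\|x\|_A\le2\}$. Moreover, $\tilde q(x_k)\le G\|x_k\|$.

By (4.7), we can fix $\eta$ so small that, among the functions $L_{-2m},\dots,L_{-1}$ and $\tilde q+E$, the function $L_k$ is strictly the largest at $x_k$, and $\tilde q+E$ is strictly the largest on $\{\|x\|_A\le2\}$. For small $\delta\in(0,\frac12)$, these strict inequalities persist for the functions
$$\varphi_k=L_k+\delta q(\cdot-x_k)\quad(k<0),\qquad\varphi_0=(1-\delta)\tilde q+\delta q+E.$$
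Each $\varphi_k-\delta q$ is convex and has bounded first and second derivatives.

Let $\mathcal M$ be the convolution of the maximum function on $\mathbb R^{2m+1}$ with an even smooth probability density of small support. It is smooth, convex and nondecreasing in each argument, and its first and second derivatives are bounded. It commutes with adding a constant to all the arguments. It equals the largest argument whenever that argument exceeds the others by more than twice the radius of the support. So
$$f=\mathcal M(\varphi_{-2m},\dots,\varphi_0)=\delta q+\mathcal M(\varphi_{-2m}-\delta q,\dots,\varphi_0-\delta q)$$
is strongly convex with Lipschitz gradient. For a small enough support, it equals $\varphi_k$ near $x_k$ for $k<0$, and it equals $q+E$ on $\{\|x\|_A\le2\}$.

Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. Since $g_{k+1}^Ts_k=0$, the point $x_{k+1}$ is the unique minimizer along the search line. So $\{x_k\}$ is the sequence generated by EDL($m$). If $C=0$, then $E=0$ and $f$ is $C^\infty$. $\square$

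Fix $\xi$, $C$, $r$ and the rule for $\gamma_k$. Let $R(m,n,\kappa)$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all functions on $\mathbb R^n$ and all runs of EDL($m$) satisfying Assumptions A1 and A2. A run that terminates is assigned the factor zero.

**Theorem 4.3.** *Let $\kappa>1$, $m\ge1$, $\xi,C\ge0$ and $r>0$, and let $m'$ be the largest odd integer not exceeding $m$. With exact line searches, the following hold.*

(i) *If $n\le m+1$, then $R(m,n,\kappa)=0$.*

(ii) *If $n\ge m+2$, then $\rho_\infty\le R(m,n,\kappa)\le\rho_{m'}$. In particular, $R(m,n,\kappa)\to\rho_\infty$ as $m\to\infty$, uniformly in $n\ge m+2$.*

(iii) *If $m$ is odd and $n\ge m+3$, then $R(m,n,\kappa)=\rho_m$, and the supremum is attained on a strongly convex function.*

**Proof.** Part (i) follows from Theorem 2.2, and the upper bounds from Theorem 3.3. Theorem 4.2 gives the lower bounds in dimensions $m+2$ and $m+3$. In higher dimensions, add $\frac\mu2\|x'\|^2$ to $f$, where $x'$ collects the extra variables and $\mu$ is an eigenvalue of $A$, and start with $x'=0$. $\square$

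**Remark 4.4.** For $m=1$, the atoms $e^{i\phi}$ in Lemma 3.2 satisfy $\cos2\phi=\rho^2$. So $\rho\Psi_1(\rho)=\sqrt{(1+\rho^2)/2}$, and for $n\ge4$ the worst–case factor of the EDL method of [2] is
$$\rho_1=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.$$
This is the classical factor per step of the linear CG method restarted every two steps. Together with $\Psi_\infty'(1)=-(1-2/\pi)$, it gives (1.6).

For example, let $\kappa=100$. In the worst case, a decimal digit of $x^*$ costs about $115$ iterations of steepest descent and $59$ iterations with one stored pair. With any number $m\le n-2$ of stored pairs, it costs more than $43$.

**Remark 4.5.** The steps in Theorem 4.2 satisfy $f_{k+1}-f_k=\frac12g_k^Ts_k$ and $g_{k+1}^Ts_k=0$. They are therefore strong Wolfe steps for every Armijo constant not exceeding $\frac12$. So the lower bounds also apply to any analysis that assumes only these conditions.

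The number $\kappa$ refers to the Hessian at the minimizer. The curvature along the first $2m$ steps of the examples is very small, so their global condition number may be much larger. Also, we do not claim that the slow trajectories are typical.

**Remark 4.6.** On a quadratic, the Chebyshev estimate shows that the linear CG method, restarted every $m+1$ steps, has a factor per step of at most $1-2(m+1)/\kappa+O(\kappa^{-2})$ for fixed $m$. One might expect a sliding memory of $m$ pairs to do at least as well. Theorem 4.3 shows that this fails in the worst case for every $m\ge2$, when $n\ge m+2$ and $\kappa$ is large.

## 5. Conclusions

The worst–case asymptotic convergence factor at a nondegenerate minimizer has been studied for a family containing the extended Dai–Liao and L–BFGS methods with exact line search. It has been determined exactly for odd memory $m$ in dimension at least $m+3$. In all remaining cases with $n\ge m+2$, it has been enclosed between bounds with a common limit as $m\to\infty$. Neither the function value term nor the shift in (1.3) affects these results.

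With $n-1$ stored pairs the convergence is multistep superlinear. With one pair fewer, the factor can be as large as $1-5.504/\kappa$ for large $\kappa$, and for L–BFGS this happens on a function that is quadratic near its minimizer. The exact factor for even $m$, and for $n=m+2$, is not determined here.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.

[2] M.R. Arazm, S. Babaie–Kafaki and R. Ghanbari, *An extended Dai–Liao conjugate gradient method with global convergence for nonconvex functions*, Glas. Mat. Ser. III **52** (2017), 361–375.

[3] R. Bojanic and R. DeVore, *On polynomials of best one sided approximation*, Enseign. Math. **12** (1966), 139–164.

[4] H.P. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop. **16** (1972), 431–433.

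[5] Y.H. Dai and C.X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim. **23** (2013), 296–320.

[6] Y.H. Dai and L.Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods*, Appl. Math. Optim. **43** (2001), 87–101.

[7] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst–case convergence rates via computer–assisted analyses*, arXiv:2301.01530.

[8] J.A. Ford, Y. Narushima and H. Yabe, *Multi–step nonlinear conjugate gradient methods for unconstrained minimization*, Comput. Optim. Appl. **40** (2008), 191–216.

[9] W.W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim. **16** (2005), 170–192.

[10] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Research Nat. Bur. Standards **49** (1952), 409–436.

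[11] W.B. Jones, O. Njåstad and W.J. Thron, *Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle*, Bull. London Math. Soc. **21** (1989), 113–152.

[12] A.V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl. **29** (2007), 1267–1280.

[13] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[14] D.H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math. **129** (2001), 15–35.

[15] D.C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Programming **45** (1989), 503–528.

[16] J. Nocedal, *Updating quasi–Newton matrices with limited storage*, Math. Comp. **35** (1980), 773–782.

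[17] S. Pokutta and B. Stellato, *The exact worst–case asymptotic rate of Nesterov acceleration for strongly convex optimization*, arXiv:2610.15125.

[18] M.J.D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming **11** (1976), 42–49.

[19] Z. Wei, G. Li and L. Qi, *New quasi–Newton methods for unconstrained optimization problems*, Appl. Math. Comput. **175** (2006), 1156–1188.

[20] H. Yabe and M. Takano, *Global convergence properties of nonlinear conjugate gradient methods with modified secant condition*, Comput. Optim. Appl. **28** (2004), 203–225.

[21] S. Yang and Y.X. Yuan, *The sharp worst–case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839.

[22] J.Z. Zhang, N.Y. Deng and L.H. Chen, *New quasi–Newton equation and related methods for unconstrained optimization*, J. Optim. Theory Appl. **102** (1999), 147–167.

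[23] W. Zhou and L. Zhang, *A nonlinear conjugate gradient method based on the MBFGS secant condition*, Optim. Methods Softw. **21** (2006), 707–714.
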